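\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of One-Hop Secondary Frequency Control through Linearized MTDC Transmission Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fairly asynchronous AC areas can share reserves over a multi-terminal HVDC grid when each area hears only the frequencies of its communication neighbors, and nothing is forwarded. We consider a linearized model with identical proportional converter controllers, and all linear time-invariant secondary controllers that restore the average frequency exactly. Sharing is measured by the total variance of the stationary generation, which is $1$ for equal sharing and $n$ if each of the $n$ areas supplies itself. For controllers that are stable for all plant parameters, including line inductances, the infimum of this index over the controller and the primary gains equals the orthogonality dimension of the communication graph. For weighted averaging of integrators, resistive lines give the same answer. If the controller may be tuned to a bound on the local time constants, the infimum lies between the domination number and twice that number. On a star it falls from $n-1$ to at most $2$. We also show that leak-free all-to-all averaging becomes unstable on every grid when one link is lost.
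\end{abstract}

\section{Introduction}

A multi-terminal HVDC (MTDC) grid allows AC areas to lend each other generation without being synchronized. If an imbalance in one area is covered by all of them, each area needs smaller reserves. The areas do not have a common frequency, however. What a secondary controller knows about the other areas therefore depends on the communication network.

In \cite{primary}, primary reserves are shared by converters that react to the local frequency and DC voltage. In \cite{source}, Andreasson, Wiget, Dimarogonas, Johansson and Andersson add two secondary controllers, and show stability for all gains. In the first, each area integrates its own frequency error and acts on the average of all these integrals, which is obtained over a complete communication graph. In the second, a consensus filter passes information on from area to area, so that a connected graph suffices. Later work has developed the second idea. It is extended to inductive lines and optimal dispatch in \cite{journal}, and related controllers are studied for DC voltage control in \cite{scal} and for hybrid networks in \cite{watson}.

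For synchronous grids, a broadcast architecture is analyzed in \cite{gather}, and consensus controllers with failed links are treated in \cite{paran,zhang}. Stability of diagonal integral controllers for general plants is studied in \cite{dstab}. These works analyze given controller structures. To our knowledge, it has not been asked what the best controller without forwarding can achieve on a given graph, and thus what the complete graph in \cite{source} is worth.

In this paper we answer this question for the linearized model. We allow every linear time-invariant controller in which an area uses the frequencies of itself and its neighbors. As in \cite{source}, the average frequency must be restored. We obtain the following results.
\begin{itemize}
\item Equal sharing can be approached only if the communication graph is complete.
\item If stability is required for all plants, the infimal variance of the generation is exactly the smallest dimension of an orthogonal representation of the graph in the sense of Lov\'asz \cite{lovasz}. This can be exponentially smaller than what any division of the areas into fully connected control blocks achieves.
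\item If a bound on the local time constants is known, the infimum is the domination number up to a factor of two. The upper bound is obtained with a skew-symmetric coupling, which remains stable when links fail.
\end{itemize}
The lower bounds hold for all primary gains, while the upper bounds are approached for small droop and voltage gains. The main step is to show that stability for all plants forces the integral gain to be symmetric and positive semidefinite. The idea of testing a controller against worst-case passive loads comes from converse passivity theory \cite{colgate,khong}. Here the only available loads are MTDC systems.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:model} gives the model and the objective. Section~\ref{sec:trunc} shows that the obvious sparse versions of the averaging controller fail. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} concludes.

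\section{Preliminaries}
\label{sec:prel}

Let $\G$ be an undirected graph on $\{1,\dots,n\}$, $n\ge3$, with adjacency matrix $\mathcal A$. The set $\mathcal N_i$ consists of $i$ and its neighbors. A matrix $W$ \emph{fits} $\G$ if $W_{ij}=0$ whenever $j\notin\mathcal N_i$. We use three graph parameters.
\begin{itemize}
\item The \emph{orthogonality dimension} $\xi(\G)$ is the least $q$ such that the vertices can be given nonzero vectors in $\mathbb R^q$, with nonadjacent vertices receiving orthogonal vectors. Equivalently, it is the least rank of a symmetric positive semidefinite matrix that fits $\G$ and has a positive diagonal.
\item The \emph{domination number} $\dom(\G)$ is the least size of a set that meets every $\mathcal N_i$.
\item The \emph{Lov\'asz number} $\vartheta(\G)$ is the maximum of $\lambda_{\max}(X)$ over symmetric positive semidefinite $X$ with unit diagonal and $X_{ij}=0$ on all edges \cite{lovasz}.
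\end{itemize}
It is well known that $\dom\le\alpha\le\vartheta\le\xi\le\bar\chi$, where $\alpha$ is the independence number and $\bar\chi$ is the least number of cliques covering the vertices.

We write $e_i$ for the unit vectors, $b_{ij}=e_i-e_j$, $\one$ for the vector of ones, $\iota=\sqrt{-1}$, and $\mathbb C^+$ for the open right half plane. The semidefinite order is $\succeq$, and $\|\cdot\|_F$ is the Frobenius norm. Inequalities between vectors hold entrywise. We use Hurwitz's theorem: on a connected open set, a locally uniform limit of zero-free analytic functions is zero-free or identically zero.

\section{Model and problem setup}
\label{sec:model}

We use the model of \cite{source} with identical converter gains, and allow the lines to have inductance. All variables are deviations from their nominal values. Area $i$ has frequency $\omega_i$, DC voltage $V_i$ and a constant disturbance $P^m_i$, and $I_{ij}=-I_{ji}$ is the current in line $ij$:
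\begin{align}
m_i\dot\omega_i&=P_i^{\text{gen}}+P_i^m-P_i^{\text{inj}},\nonumber\\
C_i\dot V_i&=-\textstyle\sum_j I_{ij}+P_i^{\text{inj}}/V^{\text{nom}},\label{eq:plant}\\
L_{ij}\dot I_{ij}&=-R_{ij}I_{ij}+V_i-V_j.\nonumber
\end{align}
Here $m_i,C_i,R_{ij},V^{\text{nom}}>0$ and $L_{ij}\ge0$. The DC grid is connected, and it is unrelated to the communication graph $\G$. The converters and generators are controlled by
\begin{equation}
P_i^{\text{inj}}=k^\omega\omega_i-k^VV_i,\qquad P_i^{\text{gen}}=-d_i\omega_i-u_i,\label{eq:primary}
\end{equation}
where $k^\omega,k^V,d_i>0$ are the \emph{primary gains}. We call \eqref{eq:plant}--\eqref{eq:primary} a \emph{plant}. It is \emph{resistive} if all $L_{ij}=0$, which is the case analyzed in \cite{source}.

\begin{assumption}\label{ass:hop}
The secondary controller is $u=K(s)\omega$, where $K$ is a proper real rational matrix that fits $\G$.
\end{assumption}

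We call such a controller \emph{one-hop}. Forwarding over at most $t$ hops is covered by replacing $\G$ with its $t$th power. The consensus controller of \cite{source} has a full transfer matrix, so it is not one-hop on an incomplete graph.

Put $k=k^\omega$, $\kappa=V^{\text{nom}}k/k^V$, $c_i=\kappa C_i$, $r_{ij}=R_{ij}/\kappa$ and $\ell_{ij}=L_{ij}/\kappa$. The scaled voltage $v=k^VV/k$ satisfies $N(s)v=k(\omega-v)=P^{\text{inj}}$, where
\[
N(s)=s\diag(c_i)+\sum_{\text{lines}}\frac{b_{ij}b_{ij}^T}{r_{ij}+\ell_{ij}s}.
\]
With $M=\diag(m_i)$ and $D=\diag(d_i)$ we obtain $Y(s)\omega=P^m-u$, where
\[
Y(s)=Ms+D+kN(s)\big(N(s)+kI\big)^{-1}.
\]
For $\re s\ge0$ the Hermitian part of $N(s)+kI$ is positive definite, so $Y$ has no poles there. Given $x\in\mathbb C^n$, let $v=k(N+kI)^{-1}x$ and $f_{ij}=(v_i-v_j)/(r_{ij}+\ell_{ij}s)$. Since $kx^*(x-v)=k\|x-v\|^2+v^*Nv$, we have
\begin{equation}
x^*Y(s)x=sa+\bar s b+q,\label{eq:energy}
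\end{equation}
where
\begin{align*}
a&=x^*Mx+\textstyle\sum_i c_i|v_i|^2,\qquad b=\sum \ell_{ij}|f_{ij}|^2,\\
q&=x^*Dx+k\|x-v\|^2+\textstyle\sum r_{ij}|f_{ij}|^2.
\end{align*}
In particular, $Y(s)$ is symmetric and $Y(s)\succeq Ms+D$ for real $s\ge0$. In the time domain, $(a+b)/2$ is a Lyapunov function with derivative $-q$. Thus the plant with $u=0$ is asymptotically stable.

We say that $K$ \emph{stabilizes} the plant if the closed loop with a minimal realization of $K$ is asymptotically stable. Redundant integrator states are thereby removed, as in \cite{source}. Let
\[
T(s)=\big(Y(s)+K(s)\big)^{-1}
\]
be the transfer matrix from $P^m$ to $\omega$. The plant is stable and $K(I+Y^{-1}K)^{-1}=Y-YTY$. Hence $K$ stabilizes it if and only if $T$ has no poles in $\re s\ge0$. We call $K$ \emph{unconditionally stabilizing} if it stabilizes every plant with $n$ areas.

At equilibrium $\omega=T_0P^m$ and $P^{\text{inj}}=H\omega$, where $T_0=T(0)$ and $H=Y(0)-D$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of the Laplacian with weights $1/R_{ij}$. The matrix $H$ is symmetric, $H\one=0$, and its eigenvalues are
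\begin{equation}
\mu_i=\frac{k\lambda_i}{\lambda_i+k^V/V^{\text{nom}}}<k.\label{eq:mu}
\end{equation}
The stationary generation is
\[
P^{\text{gen}}=-SP^m,\qquad S=I-HT_0,\qquad \one^TS=\one^T.
\]

\begin{objective}\label{obj}
A \emph{design} is a choice of primary gains and of a one-hop controller $K$. It is \emph{admissible} if $K$ stabilizes the plant and the average frequency error tends to zero for every $P^m$, i.e., $\one^TT_0=0$. Among admissible designs, we wish to minimize the \emph{reserve index}
\[
\rho=\|S\|_F^2=1+\Big\|S-\frac1n\one\one^T\Big\|_F^2.
\]
\end{objective}

\begin{remark}
If the disturbances are uncorrelated with zero mean and unit variance, then $\rho$ is the total variance of the generation, and $\rho-1$ is the mean square deviation from equal sharing. Equal sharing gives $\rho=1$, and self-supply gives $\rho=n$. Since $\one^TP^{\text{inj}}=0$ at equilibrium, restoring the average frequency is equivalent to restoring the average DC voltage.
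\end{remark}

\section{Averaging control with missing links}
\label{sec:trunc}

With uniform gains and no leak, the first controller of \cite{source} is of the form
\begin{equation}
u=W\eta,\qquad\dot\eta=\omega,\label{eq:avg}
\end{equation}
with $W=k^I\one\one^T/n$ and $k^I>0$. If some links are missing, an area could omit the terms that it does not receive, or average those that it does. Both rules fail as soon as one link is lost.

\begin{theorem}\label{th:trunc}
For every plant and every $k^I>0$, the controller \eqref{eq:avg} gives a real positive closed-loop pole in each of the following cases.
\begin{enumerate}
\item[(a)] $\G$ is connected but not complete, and $W=k^I(I+\mathcal A)/n$.
\item[(b)] $\G$ lacks exactly one edge, and $W=k^I\diag(1/|\mathcal N_i|)(I+\mathcal A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The graph has an induced path on three vertices, so $I+\mathcal A$ has the principal submatrix
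\[
B=\begin{bmatrix}1&0&1\\0&1&1\\1&1&1\end{bmatrix},\qquad\det B=-1.
\]
The symmetric matrix $sY(s)+W$ therefore has a negative eigenvalue at $s=0$. It is positive definite for large real $s$, and hence singular for some $s>0$.

(b) Let the missing edge be $\{1,2\}$, and let the columns of $\Pi$ be the indicators of $\{1\}$, $\{2\}$ and $\{3,\dots,n\}$. Then $W=\Pi\Delta B\Pi^T$ for a positive diagonal $\Delta$, so
\[
s^3\det\big(I+Y^{-1}W/s\big)=\det\big(sI+\Pi^TY^{-1}\Pi\Delta B\big).
\]
The right side is negative at $s=0$ and positive for large $s$, so it has a positive zero.
\end{proof}

\section{One-hop secondary frequency control}
\label{sec:main}

Our lower bounds apply to all controllers of Assumption~\ref{ass:hop}. For the upper bounds it suffices to consider
\begin{equation}
u_i=\sum_{j\in\mathcal N_i}W_{ij}(\eta_j+\theta\dot\eta_j),\qquad\dot\eta_i=\omega_i-\gamma\eta_i,\label{eq:ctrl}
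\end{equation}
where $\theta,\gamma\ge0$ and the weights may have either sign. Thus $K=W/\psi$, with $\psi(s)=(s+\gamma)/(1+\theta s)$.

\subsection{Stability analysis}

Define the local time constant
\[
\tau=\max_i\Big(\frac{m_i+c_i}{d_i}+\frac{c_i}{k}\Big),
\]
which does not depend on the DC lines. Part (a) of the next theorem is the usual passivity argument, which also underlies the Lyapunov proof in \cite{source}.

\begin{theorem}\label{th:suff}
\begin{enumerate}
\item[(a)] If $W=W^T\succeq0$ and $\theta=0$, then \eqref{eq:ctrl} is unconditionally stabilizing.
\item[(b)] If $W+W^T\succeq0$ and $\gamma\theta\le1$, then \eqref{eq:ctrl} stabilizes every plant with $\tau<\theta$.
\end{enumerate}
In both cases, if $\gamma=0$ and $U$ is the range of $W$, then in block form with respect to $U\oplus U^\perp$,
\begin{equation}
T_0=\begin{bmatrix}0&0\\0&Y_{22}(0)^{-1}\end{bmatrix}.\label{eq:T0}
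\end{equation}
\end{theorem}

\begin{proof}
Let $\re s\ge0$, $s+\gamma\ne0$ and $x\ne0$. In case (a), \eqref{eq:energy} gives $\re x^*(Y+K)x\ge q>0$.

In case (b), the Cauchy--Schwarz inequality gives
\[
|v_i|^2\le(1/d_i+1/k)\big(d_i|x_i|^2+k|x_i-v_i|^2\big),
\]
so $a\le\tau q<\theta q$. By \eqref{eq:energy},
\begin{align*}
\psi\,x^*Yx={}&\frac a\theta(s+\gamma)+\Big(q-\frac a\theta\Big)\psi\\
&+b\Big(\gamma\bar s+\frac{(1-\gamma\theta)|s|^2}{1+\theta s}\Big).
\end{align*}
All three terms have nonnegative real part. That of the second is positive, since
\[
|1+\theta s|^2\re\psi=(1+\gamma\theta)\re s+\gamma+\theta|s|^2>0.
\]
Hence $\re x^*(\psi Y+W)x>0$. In both cases $Y(s)+K(s)$ is invertible.

It remains to consider $s=\gamma=0$. If $Wx=0$, then $x^*(W+W^T)x=0$, so $(W+W^T)x=0$ and $W^Tx=0$. Thus $W=\diag(W_1,0)$ on $U\oplus U^\perp$, with $W_1$ invertible. As $s\to0$ we have $(Y_{11}+W_1/\psi)^{-1}\to0$, while $Y_{22}(0)$ is positive definite. Block inversion shows that $T(s)$ tends to \eqref{eq:T0}.
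\end{proof}

We now prove a converse of part (a) for the integral gain of a controller of any order.

\begin{theorem}\label{th:nec}
Let the proper real rational matrix $K$ stabilize every resistive plant. Then $W=\lim_{s\to0}sK(s)$ exists. Moreover, $W=W^T\succeq0$ if either
\begin{enumerate}
\item[(a)] $K$ is unconditionally stabilizing, or
\item[(b)] $W\one>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: limiting plants.} Let $\Omega$ be $\mathbb C^+$ without the poles of $K$. For every resistive plant, $\det(Y+K)$ has no zeros in $\Omega$. Take a complete DC grid, and let $c_i\to0$, $k\to\infty$ and $1/r_{ij}\to h_{ij}$. By Hurwitz's theorem,
\begin{equation}
\det\Big(Ms+D+\sum_{i<j}h_{ij}b_{ij}b_{ij}^T+K(s)\Big)\ne0\quad\text{on }\Omega\label{eq:robust}
\end{equation}
for all $m_i>0$, $d_i\ge0$ and $h_{ij}\ge0$. Here and below the limit is not identically zero, because $Ms$ dominates at infinity. In case (a) we may also replace any $h_{ij}$ by $h_{ij}/s$, by letting $r_{ij}\to0$ with $\ell_{ij}>0$.

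Two operations preserve \eqref{eq:robust}. Dividing by $d_l$ and letting $d_l\to\infty$ deletes row and column $l$. We call this \emph{grounding} $l$. Dividing by $h_{ij}$ and letting $h_{ij}\to\infty$ adds row and column $j$ to row and column $i$, and deletes the former. We call this \emph{merging}. Hence \eqref{eq:robust} holds for the principal submatrices of $K$, and for $\Pi^TK\Pi$ whenever the columns of $\Pi$ are indicators of disjoint nonempty sets.

\emph{Step 2: the pole at zero is at most simple.} Let $g$ be a scalar real rational function such that $g(s)+ms+d\ne0$ for all $m,d>0$, at every $s\in\mathbb C^+$ close to zero. We claim that $g=O(1/s)$. Suppose that $g\sim g_0s^{-p}$ with $p\ge2$. If $g_0<0$, then $-g(s)>0$ for small real $s>0$. If $g_0>0$, let $s\to0$ along a ray of angle $\phi\in(\pi/(p+1),\pi/p)$. Then $\arg(-g(s))\to\pi-p\phi\in(0,\phi)$. In both cases $-g(s)=ms+d$ for some $m,d>0$, a contradiction.

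By Step 1, the claim applies to $K_{ii}$, to $K_{jj}$, to $K_{ii}+K_{ij}+K_{ji}+K_{jj}$, and to the Schur complement $K_{ii}-K_{ij}K_{ji}/(K_{jj}+s)$. Hence
\[
K_{ij}+K_{ji}=O(1/s),\qquad K_{ij}K_{ji}=O(1/s^2).
\]
The functions $sK_{ij}$ and $sK_{ji}$ have bounded sum and product, so they are bounded. Thus $W$ exists.

The family of conditions \eqref{eq:robust} is preserved when $K(s)$ is replaced by $\varepsilon K(\varepsilon s)$ and $\Omega$ by $\Omega/\varepsilon$. Letting $\varepsilon\to0$, we find that all conclusions of Step 1 hold for $W/s$ on $\mathbb C^+$.

\emph{Step 3: a two-area test.} Let $F(s)$ be a rational $2\times2$ matrix that is finite and real at $s=\iota$, with $F(\iota)\one>0$. Suppose that at every $s\in\mathbb C^+$ close to $\iota$,
\begin{equation}
\det\begin{bmatrix}z_1+s+F_{11}&F_{12}-s\\F_{21}-s&z_2+s+F_{22}\end{bmatrix}\ne0\label{eq:two}
\end{equation}
whenever $z_l=m_ls^2+d_ls$ with $m_l,d_l>0$. This is \eqref{eq:robust} for $F/s$, with $h_{12}=1$. We claim that $F(\iota)$ is symmetric.

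For every $w\ne0$, the determinant in \eqref{eq:two} vanishes at
\begin{align*}
z_1&=(w-1)(s-F_{12})-F_{11}-F_{12},\\
z_2&=(w^{-1}-1)(s-F_{21})-F_{21}-F_{22}.
\end{align*}
Set $s=\iota$ and suppose that $F_{12}\ne F_{21}$. Then $\iota-F_{12}$ and $\iota-F_{21}$ are linearly independent over $\mathbb R$, so some $w_0\in\mathbb C$ satisfies
\[
\im\big(w_0(\iota-F_{12})\big)>0>\im\big(w_0(\iota-F_{21})\big).
\]
Take $w=1+\varepsilon w_0$ with $\varepsilon>0$ small. Both $z_l$ then have negative real part and positive imaginary part. They thus lie in the open cone spanned by $s^2$ and $s$. By continuity this remains true when $s$ is moved slightly into $\mathbb C^+$, which contradicts \eqref{eq:two}.

\emph{Step 4: symmetry in case (a).} Given $i\ne j$, connect both areas to a third by lines of admittance $\beta/s$, and ground all areas except $i$ and $j$. Then \eqref{eq:two} holds for
\[
F=\begin{bmatrix}W_{ii}+\beta&W_{ij}\\W_{ji}&W_{jj}+\beta\end{bmatrix}.
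\]
For large $\beta$ the row sums are positive, so $W_{ij}=W_{ji}$.

\emph{Step 5: symmetry in case (b).} Merge all areas except $i$. The resulting $2\times2$ matrix has positive row sums, so it is symmetric by Step 3. As $i$ is arbitrary, $W\one=W^T\one$.

Next merge all areas except $i$ and $j$. This gives a $3\times3$ matrix $Z$ with $Z\one=Z^T\one=:y>0$. Since $Z-Z^T$ has zero row sums,
\[
Z_{12}-Z_{21}=Z_{23}-Z_{32}=Z_{31}-Z_{13}=:\sigma,
\]
and $\sigma=W_{ij}-W_{ji}$.

Suppose first that $Z_{ll}\ne y_l$ for some $l$. After a cyclic relabeling, $l=3$. Set $d_3=h_{13}=h_{23}=0$. Eliminating the third area gives \eqref{eq:two} for
\[
F_{pl}(s)=Z_{pl}-\frac{Z_{p3}Z_{3l}}{Z_{33}+m_3s^2},\qquad p,l\in\{1,2\}.
\]
For $m_3=y_3$ we have $F(\iota)\one=[y_1,y_2]^T>0$, because $Z_{31}+Z_{32}=y_3-Z_{33}$. Step 3 therefore applies for all $m_3$ near $y_3$, and gives
\[
\sigma(Z_{33}-m_3)=Z_{13}Z_{32}-Z_{23}Z_{31}.
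\]
The right side does not depend on $m_3$, so $\sigma=0$.

Suppose instead that $Z_{ll}=y_l$ for all $l$, and take $M=\diag(y)$. The symmetric part of $Z-M$ is a $3\times3$ matrix with zero diagonal and zero row sums, so it vanishes. If $\sigma\ne0$, then $Z-M$ is skew-symmetric and nonzero, so $M^{-1}Z$ has a nonreal eigenvalue. Then $\det(Ms^2+Z)$ has a zero in $\mathbb C^+$, contrary to \eqref{eq:robust}. Again $\sigma=0$.

\emph{Step 6: semidefiniteness.} By \eqref{eq:robust}, $\det(s^2I+W)\ne0$ for all $s>0$. Hence $W$ has no negative eigenvalue.
\end{proof}

\begin{remark}
Call \eqref{eq:avg} a \emph{weighted averaging controller} if $W\one=k^I\one$ with $k^I>0$. By Theorems~\ref{th:suff} and~\ref{th:nec}, such a controller is stable for all parameters of the resistive model if and only if $W=W^T\succeq0$.
\end{remark}

\subsection{Equilibrium analysis}

We can now state the main result.

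\begin{theorem}\label{th:main}
Fix a communication graph $\G$ and any physical system \eqref{eq:plant}.
\begin{enumerate}
\item[(a)] Over the admissible designs whose controller is unconditionally stabilizing,
\[
\inf\rho=\xi(\G).
\]
The same holds over the admissible designs with a weighted averaging controller that stabilizes every resistive plant.
\item[(b)] Over all admissible designs,
\[
\dom(\G)\le\inf\rho\le2\dom(\G).
\]
The upper bound is obtained with controllers that depend only on $\G$ and a bound on $\tau$.
\item[(c)] If exactly $n_0$ vertices are adjacent to all others, then every admissible design has $\rho\ge2-n_0/n$. Hence $\inf\rho=1$ if and only if $\G$ is complete.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first rests on the observation that a disturbance which causes no stationary frequency error causes no stationary DC flow either. Such a disturbance is not shared at all.

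\begin{lemma}\label{lem:low}
Consider an admissible design, and let $\nu=\dim\ker T_0$. Then $\rho\ge\nu\ge1$, and every column of $K$ has a pole at zero. If $\mathcal I$ is a set such that the columns of $T_0$ with index outside $\mathcal I$ are linearly independent, then $\mathcal I$ meets every $\mathcal N_j$.
\end{lemma}

\begin{proof}
The matrix $S=I-HT_0$ is the identity on $\ker T_0$, so $\|S\|_F^2\ge\nu$. Also $\nu\ge1$, since $\one^TT_0=0$. We have
\begin{equation}
T(s)K(s)e_j=e_j-T(s)Y(s)e_j.\label{eq:col}
\end{equation}
If $K(s)e_j$ were bounded near zero, premultiplying by $\one^T$ and letting $s\to0$ would give $0=1$.

Suppose that $\mathcal I\cap\mathcal N_j=\emptyset$. Then $K(s)e_j$ is supported outside $\mathcal I$. The columns of $T(s)$ outside $\mathcal I$ are independent at $s=0$, so they have a bounded left inverse near zero. The right side of \eqref{eq:col} is bounded there. Hence so is $K(s)e_j$, which we have just excluded.
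\end{proof}

\begin{lemma}\label{lem:up}
Let \eqref{eq:ctrl} satisfy (a) or (b) of Theorem~\ref{th:suff}, with $\gamma=0$ and all $d_i=d$. Suppose that $W$ has rank $\nu$ and that its range contains $\one$. Then the design is admissible, and
\begin{equation}
\nu\le\rho\le\nu+(\nu-1)\frac{(\mu_n-\mu_2)^2}{4\mu_2\mu_n}+\frac{(n-\nu)d^2}{(d+\mu_2)^2}.\label{eq:up}
\end{equation}
The right side tends to $\nu$ as $d,k^V\to0$ with $k^\omega$ fixed.
\end{lemma}

\begin{proof}
Since $\one\in U$, \eqref{eq:T0} gives $\one^TT_0=0$ and
\[
S=\begin{bmatrix}I&-H_{12}(H_{22}+dI)^{-1}\\0&d(H_{22}+dI)^{-1}\end{bmatrix}.
\]
The eigenvalues of $H_{22}$ lie in $[\mu_2,\mu_n]$, because $U^\perp\subset\one^\perp$. The diagonal blocks thus give the lower bound, and the first and last terms of the upper bound.

For the remaining block we use the argument behind the Kantorovich inequality. On $\one^\perp$ we have $H^2\preceq(\mu_2+\mu_n)H-\mu_2\mu_nI$. Compressing this to $U^\perp$ yields
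\[
H_{12}^TH_{12}\preceq(H_{22}-\mu_2I)(\mu_nI-H_{22}).
\]
The squared spectral norm of $H_{12}(H_{22}+dI)^{-1}$ is therefore at most
\[
\max_{\mu_2\le t\le\mu_n}\frac{(t-\mu_2)(\mu_n-t)}{t^2}=\frac{(\mu_n-\mu_2)^2}{4\mu_2\mu_n}.
\]
The rank of this block is at most $\nu-1$, since $\one^TH=0$. This proves \eqref{eq:up}. Finally, $\mu_2,\mu_n\to k$ as $k^V\to0$, by \eqref{eq:mu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) For either class of controllers, Theorem~\ref{th:nec} shows that $W=\lim_{s\to0}sK(s)$ is symmetric and positive semidefinite. It fits $\G$. By Lemma~\ref{lem:low} it has no zero column, so its diagonal is positive. Hence $\rank W\ge\xi(\G)$. Multiplying $T(Y+K)=I$ by $s$ and letting $s\to0$ gives $T_0W=0$. Therefore
\[
\rho\ge\dim\ker T_0\ge\rank W\ge\xi(\G).
\]

Conversely, let $x_1,\dots,x_n\in\mathbb R^{\xi(\G)}$ be an orthogonal representation. We rescale it by a standard variational argument, cf.\ \cite{marshall}. The function
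\[
\Phi(z)=\tfrac12\|z\|^2-\textstyle\sum_j\log|x_j^Tz|
\]
tends to infinity at the hyperplanes $x_j^Tz=0$ and as $\|z\|\to\infty$. It thus has a minimizer $z$, and stationarity gives $z=\sum_jw_j$, where $w_j=x_j/(x_j^Tz)$. Define $W_{ij}=w_i^Tw_j$. This matrix fits $\G$, is positive semidefinite and has rank $\xi(\G)$. Moreover $(W\one)_i=w_i^Tz=1$. So \eqref{eq:avg} is a weighted averaging controller, and it is unconditionally stabilizing by Theorem~\ref{th:suff}. Lemma~\ref{lem:up} gives $\rho\to\xi(\G)$ as $d,k^V\to0$.

(b) The matrix $T_0$ has $n-\nu$ independent columns, where $\nu=\dim\ker T_0$. By Lemma~\ref{lem:low} the other $\nu$ indices form a dominating set, so $\rho\ge\nu\ge\dom(\G)$.

Conversely, take a smallest dominating set $\mathcal D$, and assign every other vertex to one adjacent $h\in\mathcal D$. Let $a_h$ be the indicator of the vertices assigned to $h$, and put
\begin{equation}
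W=\sum_{h\in\mathcal D}\big(e_he_h^T+a_he_h^T-e_ha_h^T\big).\label{eq:star}
\end{equation}
This matrix fits $\G$, has rank at most $2|\mathcal D|$, and satisfies $\sum_hWe_h=\one$. Its symmetric part is diagonal and nonnegative. Apply Lemma~\ref{lem:up} as $d,k^V\to0$, choosing $\theta>\tau$ for each value of the gains.

(c) If $\nu\ge2$, then $\rho\ge2$. Otherwise $\ker T_0$ is spanned by a unit vector $z$. If $z_i\ne0$, the columns of $T_0$ other than the $i$th are independent, so $i$ is adjacent to all other vertices by Lemma~\ref{lem:low}. Hence $(\one^Tz)^2\le n_0$. Using $Sz=z$ and $\one^TS=\one^T$, we obtain
\begin{align*}
\rho&=1+\|S(I-zz^T)\|_F^2\\
&\ge1+\tfrac1n\|\one^T(I-zz^T)\|^2\ge2-n_0/n.
\end{align*}
For the complete graph $\xi=1$, so (a) gives the last claim.
\end{proof}

\begin{remark}
Neither constant in (b) can be improved. The complete graph and the star both have domination number $1$. The infimum is $1$ for the former and at least $2-1/n$ for the latter.
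\end{remark}

\begin{remark}
In \eqref{eq:star}, each hub integrates the frequencies of its assigned areas with the sign opposite to the usual one. Removing links in both directions leaves $W+W^T$ unchanged. In contrast to Theorem~\ref{th:trunc}, the closed loop thus remains stable after any set of such failures, without retuning.
\end{remark}

The first controller of \cite{source} also allows a leak $\gamma>0$, in which case the average frequency is restored only approximately. The next result shows that a small leak does not remove the obstruction for symmetric controllers.

\begin{theorem}\label{th:leak}
Let the one-hop controller $K$ stabilize the plant, and let $K(0)$ be finite, symmetric and positive semidefinite. Let $\zeta=\one^TT_0\one$ be the sum of the stationary frequency errors for $P^m=\one$. Then
\[
\rho+2k^\omega\zeta\ge\vartheta(\G).
\]
\end{theorem}

\begin{proof}
The matrix $A=D+K(0)$ is positive definite and fits $\G$. Since $H\preceq kI$, we have $T_0=(A+H)^{-1}\succeq(A+kI)^{-1}$. Further, $S=AT_0$ is similar to
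\[
A^{1/2}T_0A^{1/2}\succeq(I+kA^{-1})^{-1}=:E.
\]
The squared Frobenius norm is at least the sum of the squared eigenvalues, so $\rho\ge\tr E^2$.

We next use a matrix form of the tensor product argument in \cite{lovasz}. Take $X$ attaining $\vartheta(\G)$, and a leading eigenvector $y$ with $\|y\|^2=\vartheta(\G)$, so that $X\succeq yy^T$. Let $B$ be positive definite and fit $\G$. Its entrywise product with $X$ is $\diag(B_{ii})$. The Schur product theorem gives $\diag(B_{ii})\succeq\diag(y)B\diag(y)$. Hence $B^{1/2}\diag(y_i/\sqrt{B_{ii}})$ is a contraction, and
\begin{equation}
\diag(y_i^2/B_{ii})\preceq B^{-1}.\label{eq:bessel}
\end{equation}
Taking $B=A+kI$ gives $\zeta\ge\sum_iy_i^2/(A_{ii}+k)$. Taking $B=A$ gives $\sum_iy_i^2g_ig_i^T\preceq I$ for the unit vectors $g_i=A^{1/2}e_i/\sqrt{A_{ii}}$. Since $g_i^TA^{-1}g_i=1/A_{ii}$, Jensen's inequality for $t\mapsto(1+kt)^{-2}$ yields
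\begin{align*}
\tr E^2&\ge\sum_iy_i^2\,g_i^TE^2g_i\ge\sum_iy_i^2\Big(1-\frac{k}{A_{ii}+k}\Big)^2\\
&\ge\vartheta(\G)-2k\zeta.\qedhere
\end{align*}
\end{proof}

\section{Examples}
\label{sec:ex}

Table~\ref{tab} lists the two parameters of Theorem~\ref{th:main} for some graphs. In the first five rows $\alpha=\bar\chi$, which determines $\xi$. The last row holds with probability tending to one. Its first entry is \cite[Theorem~4.1]{alon}. For the second, a fixed set of $\lceil2\log_2n\rceil$ vertices fails to dominate with probability at most $1/n$. Thus, even when half of all links are present, unconditional stability typically raises the best reserve index from $O(\log n)$ to order $n/\log n$.

\begin{table}[htb]
\centering
\caption{Graph parameters governing the reserve index}
\label{tab}
\begin{tabular}{lcc}\toprule
Communication graph&$\xi(\G)$&$\dom(\G)$\\\midrule
Complete&$1$&$1$\\
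Complete, one link removed&$2$&$1$\\
Star&$n-1$&$1$\\
Path&$\lceil n/2\rceil$&$\lceil n/3\rceil$\\
Six areas of \cite[Fig.~1(b)]{source}&$3$&$2$\\
Random, link probability $1/2$&$\Theta(n/\log n)$&$O(\log n)$\\\bottomrule
\end{tabular}
\end{table}

The number of links shows a similar gap. A graph with $m$ edges has $\xi\ge\alpha\ge n^2/(2m+n)$ by Tur\'an's theorem. An admissible design that is unconditionally stabilizing and has index $\rho$ therefore needs at least $n(n/\rho-1)/2$ links. The controller \eqref{eq:star} approaches $\rho=2$ with $n-1$ links.

A natural design is to divide the areas into cliques, and to run the all-to-all controller in each. By Lemma~\ref{lem:up}, its best index is $\bar\chi(\G)$. This is not optimal in general. Take $13$ areas, let $x_i\in\{-1,0,1\}^3$ be determined by $[1,3,9]\,x_i=i$, and link two areas unless their vectors are orthogonal. These are the vectors of Yu and Oh \cite{yuoh}. Their orthogonality graph contains a triangle and has chromatic number $4$ \cite{mancinska}. Hence $\xi(\G)=3$ and $\bar\chi(\G)=4$. The weights $W_{ij}=x_i^Tx_j/(ij)$ satisfy Lemma~\ref{lem:up} with $\nu=3$.

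The gap can be exponential. Label $n=2^q$ areas by $\{-1,1\}^q$, with $q$ divisible by $4$, and again link the nonorthogonal pairs. Then $\xi(\G)\le\log_2n$. By \cite{frankl}, a set of such vectors with no orthogonal pair has at most $(2-\varepsilon)^q$ elements, for an absolute constant $\varepsilon>0$. Hence $\bar\chi(\G)\ge n^c$ for some $c>0$.

Finally, deciding whether $\xi(\G)\le3$ is NP-hard \cite{peeters}. So is, therefore, the computation of the infimum in Theorem~\ref{th:main}(a).

\section{Discussion and Conclusions}
\label{sec:disc}

We have studied linear secondary controllers that use only neighboring frequencies and restore the average frequency of a linearized MTDC system. Such a controller leaves a subspace of disturbances entirely unshared, and the communication graph limits how small this subspace can be. Under unconditional stability, the best reserve index is the orthogonality dimension. With a known bound on the local time constants, it is within a factor of two of the domination number.

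The restoration requirement is essential. Droop control with a small uniform gain shares almost equally without communication, at the price of a large frequency error. Theorem~\ref{th:leak} gives one bound on this trade-off. Our results do not cover secondary controllers that measure DC voltages, or that are nonlinear or time-varying. Two questions remain open: the exact value of the infimum in Theorem~\ref{th:main}(b), and whether resistive plants alone force the bound $\xi(\G)$ when the integral gain does not have positive row sums.

\end{document}
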